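# HOW LONG MUST A GLOBAL CHANGE LAST? A PHASE TRANSITION IN PIECEWISE STATIONARY LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies piecewise stationary linear bandits in which every change moves the mean of every arm by at least $\Delta$. This assumption has been used to dispense with forced exploration. However, two such changes in quick succession can cancel on the arm being played, so its value depends on the minimum segment length $\ell$. For fixed noise level $\sigma$ and optimality gap, we determine the minimax regret, up to logarithmic factors, as a function of $\ell$, $\Delta$, the dimension, the horizon $T$ and the number of segments $M$. When $\Delta$ and the action set are fixed and $\ell\Delta^2/(2\sigma^2)=r\log(T/M)$, the regret is $M(T/M)^{x(r)+o(1)}$. The exponent is $1/2$ for $r\le 1/2$, equals $2\sqrt{r(1+2r)}-3r$ for $1/2\le r\le4$, and vanishes for $r\ge4$. The algorithm that attains this rate tolerates many false alarms and knows neither $M$ nor the gap.

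***Index Terms*—** Change Detection, Linear Bandits, Global Changes, Minimax Regret, Phase Transition

## 1. INTRODUCTION

A bandit learner observes only the reward of the arm it plays. In a stationary environment with a clear best arm, it can almost stop playing the other arms, and its regret is logarithmic [2]. Abrupt changes remove this option, since a neglected arm may improve unseen. Garivier and Moulines [3] showed that the regret is then $\Omega(\sqrt T)$ even for constant gaps; see [4] for a recent refinement of their trade-off. Regret of order $\sqrt{MT}$, up to logarithms, is achieved through forced exploration or random replays, both for independent arms [5, 6, 7] and for linear bandits [8, 9].

A second line of work assumes that changes are *global*, so that every arm reveals them. Mukherjee and Maillard [10] obtain logarithmic gap-dependent regret without forced exploration. They require segments to outlast a detection delay, which they bound in proportion to the number of arms $K$. Komiyama, Fouché and Honda [11] combine logarithmic stationary regret with $\widetilde{\mathcal O}(\sqrt{MT})$ regret under detectable global changes. For linear bandits, Meng and Wu [1] assume that each change shifts all arms by more than $\Delta$. They restart LinUCB with an Averaged Window (AW) detector, whose delay bound is of order $K\sigma^2\Delta^{-2}\log T$. All of these detectors are tuned to make false alarms rare.

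The main theorem of [1] puts no condition on segment lengths. Suppose, however, that the played arm rises by $\Delta$ and falls back $\ell$ rounds later, while another arm ends up better. Both changes are global, yet the learner's only evidence is a short pulse. How long must the pulse be for the global assumption to help, and by how much does it help?

This paper gives matching upper and lower bounds, which show three regimes. For a fixed action set and shift, the assumption does not improve the $\sqrt{MT}$ rate when $\ell$ is below $\sigma^2\Delta^{-2}\log(T/M)$. At eight times this length, the regret per change is polylogarithmic. This sufficient length does not depend on $K$, the dimension or the gap, and the constant eight is optimal. Between the two lengths, the exponent decreases continuously. We also show that any algorithm with polylogarithmic stationary regret suffers almost linear regret from two global changes that are close together.

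Our detector is a moving-average test, as in [1, 5] and in the literature on transient changes [12]. The balance of two Gaussian tails behind the exponent is familiar from sparse variable selection [13]. To our knowledge, neither the resulting regret law nor its two thresholds were previously known.

## 2. PROBLEM FORMULATION AND LOWER BOUND

The action set $\mathcal A$ consists of $K$ vectors spanning $\mathbb R^d$, with $d\ge2$. In round $t\le T$ the learner plays $A_t\in\mathcal A$ and observes $X_t=\langle A_t,\theta_t\rangle+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The sequence $(\theta_t)$ is fixed in advance, satisfies $|\langle a,\theta_t\rangle|\le1$ for all arms, and has at most $M\le T$ stationary segments. We assume the following.

- **Global changes:** at each changepoint, every arm's mean moves by at least $\Delta$.
- **Spacing:** every segment has at least $\ell\ge1$ rounds.
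- **Gap:** in every segment, the best arm leads all others by at least $g$.

The regret is $R(T)=\mathbb E\sum_t\max_a\langle a-A_t,\theta_t\rangle$, and $R^\star$ is its minimax value over this class. As in [3], we regard $g$ as a constant, which separates the cost of noticing changes from the cost of resolving near-ties. Throughout, $T\ge2$, $\log_+=\max\{\log,0\}$, and $c,C$ are positive absolute constants that may change between occurrences.

Let $I=\ell\Delta^2/(2\sigma^2)$ and $\kappa=\lceil\sigma^2/\Delta^2\rceil$. For $H\ge1$ define

$$p(H)=\exp\Big(-\big(\sqrt I-\sqrt{\log_+(H/\ell)}\big)_+^2\Big),\qquad D(H)=\min\{H,\ \kappa+Hp(H)\}.$$

To interpret these, consider a learner that can afford to recheck all arms once every $H$ rounds. It misses a pulse with probability about $p(H)$, and its expected delay is about $D(H)$.

The function $D$ is continuous and nondecreasing, with $1\le D(H)\le H$. For $1\le k\le2T$, let $H_k\in[1,dT]$ be the unique solution of

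$$H_kD(H_k)=dT/k,\qquad\text{and set}\qquad \Psi=dM+\frac{dT}{H_M}. \tag{1}$$

Thus $H_M$ balances the cost $dT/H$ of rechecking against the total delay $MD(H)$. All proofs are in the appendices.

**Theorem 1.** *Let $M\ge3$ and $T\ge M\max\{\ell,d\}$.*

*(i) If $\mathcal A$ is the standard basis and $\Delta,g\le1/4$, then $R^\star\ge c\,\Psi/\log^2T$.*

*(ii) For every $\mathcal A$ whose arms are pairwise linearly independent, there is $c_{\mathcal A}>0$ such that $R^\star\ge c_{\mathcal A}\Psi/\log^2T$ whenever $\Delta,g\le c_{\mathcal A}$.*

The bounds hold even if the learner knows all the parameters of the class. As in [3], the proof finds a period in which some arm is unlikely to be played. It then averages over positions of the pulse within that period, so that the pulse is compared with the largest noise fluctuation the learner routinely ignores.

## 3. PROPOSED ALGORITHM

Algorithm 1 runs in stages. Each stage identifies a best arm and then holds it until an alarm or a random timeout. Set

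$$\Lambda=\lceil32\log(KT)\rceil,\qquad W=\min\{\ell,\lceil\Lambda\sigma^2/\Delta^2\rceil\},\qquad h=\lceil W/\Lambda\rceil,$$

$$\sigma_W=\sigma\sqrt{(1+1/\Lambda)/W},\qquad b_k=\sigma_W\sqrt{2\log_+(H_k/W)}.$$

After round $t$, let $\Gamma_t$ be the mean of the last $W$ rewards minus the mean of the $\Lambda W$ rewards before them. Let $U_1,\dots,U_T$ be independent uniform variables on $[0,1]$.

For identification, fix arms $f_1,\dots,f_{2d}$, with repetition allowed, such that $V=\sum_if_if_i^\top$ is invertible and no single replacement increases $\det V$. This is the local-search construction of a volumetric spanner [14]. A *sweep* plays these arms in order and forms the estimate $V^{-1}\sum_if_iX_{(i)}$, where $X_{(i)}$ is the reward from $f_i$.

---

**Algorithm 1** Hold and Recheck (HAR)

**Require:** $T,\sigma,\ell,\Delta$

Initialize the counter $k\leftarrow0$, the patience $Q\leftarrow1$ and the held arm $\hat a\leftarrow$ none. Repeat the following stage until round $T$.

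1. Set $a\leftarrow$ IDENTIFY. If $a\ne\hat a$, set $\hat a\leftarrow a$ and $k\leftarrow k+1$.
2. Set $Q\leftarrow\min\{Q,H_k\}$.
3. In each following round $t$, called a *holding round*, play $\hat a$. Then:
   - **Alarm.** If $h$ divides $t$, this stage has had at least $(\Lambda+1)W$ holding rounds, and $|\Gamma_t|>b_k$, set $Q\leftarrow1$ and end the stage.
   - **Timeout.** Otherwise, if $U_t\le1/Q$, set $Q\leftarrow2Q$ and end the stage.

**Procedure** IDENTIFY

Perform sweeps. After each sweep, let $\hat\theta^{(j)}$ be the average estimate from the last $j$ sweeps of this call. Return $a$ as soon as, for some $j$,

$$\langle a-a',\hat\theta^{(j)}\rangle>2\epsilon_j\quad\text{for all }a'\ne a,\qquad\text{where }\epsilon_j=\sigma\sqrt{2\Lambda/j}.$$

If several $j$ qualify, use the smallest.

---

The threshold $b_k$ permits roughly one false alarm per $H_k$ rounds. The learner therefore spends its exploration at the moments when a pulse is most plausible. The long reference window is needed because the variance of $\Gamma_t$ enters the exponent of the miss probability.

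The timeouts protect against changes that occur just after an alarm, when no reference is available. They also limit the duration of a missed change. The counter $k$ stands in for the unknown $M$. Random rechecks appear in [7], and tuning exploration by a count of detected changes appears in [6]. Here most alarms may be false, so the algorithm counts replacements of the held arm instead.

## 4. REGRET BOUND OF THE ALGORITHM

Let $S$ be the number of stages, and let $Y$ be the number of holding rounds spent on a suboptimal arm. Put $N=2d(\lfloor32\sigma^2\Lambda/g^2\rfloor+2)$.

**Lemma 1.** *There is an event $G$ with $\Pr(G^c)\le(KT)^{-30}$ on which the following hold.*

*(a) A call of IDENTIFY returns, at the latest, on completing its $N$-th round in any one segment.*

*(b) A call contained in one segment returns the best arm of that segment.*

*(c) The counter never exceeds $2M$.*

*Consequently, $R(T)\le2\,\mathbb E[(N(S+M)+Y)\mathbf 1_G]+1$.*

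As in [1], the analysis thus reduces to bounding restarts and delays.

### 4.1. False alarms and delay

**Lemma 2.** $\mathbb E[S\mathbf 1_G]\le\Lambda M+4\Lambda^2T/H_M$.

**Lemma 3.** $\mathbb E[Y\mathbf 1_G]\le C(MN+\Lambda^2dT/H_M)$.

Lemma 3 does not require that changes be detected with high probability. It also allows segments too short for a single sweep.

### 4.2. Regret bound of HAR

**Theorem 2.** *For every action set and every environment of Section 2, HAR satisfies*

$$R(T)\le C\,(1+\sigma^2/g^2)\,\log^3(KT)\;\Psi .$$

For fixed $\sigma/g$, this matches Theorem 1(i) up to logarithmic factors, jointly in $T,M,d,\ell$ and $\Delta$. Since $D(H)\le H$, we always have $\Psi\le dM+\sqrt{dMT}$.

At the other extreme, suppose that

$$\ell\ge8\sigma^2\Delta^{-2}\log(T/M). \tag{2}$$

Then $p(T/M)\le M/T$. By monotonicity, $dT/H_M\le\max\{dT/H,MD(H)\}$ for every $H\ge1$. Taking $H=T/M$ gives $\Psi\le M(2d+\kappa)$, so the regret is $\widetilde{\mathcal O}(M(d+\sigma^2/\Delta^2))$.

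## 5. THE PHASE TRANSITION

In this section, fix $\sigma$, and fix $\mathcal A,\Delta,g$ as in either part of Theorem 1.

**Theorem 3.** *Let $M\ge3$ and $n=T/M\to\infty$, with $\log T=n^{o(1)}$ and $I/\log n\to r<\infty$. Then $R^\star=Mn^{x(r)+o(1)}$, and HAR attains this rate, where*

$$x(r)=\begin{cases}1/2,&0\le r\le1/2,\\ 2\sqrt{r(1+2r)}-3r,&1/2\le r\le4,\\ 0,&r\ge4.\end{cases}$$

In the middle range, $x$ solves $\sqrt{1-x}+\sqrt{1-2x}=\sqrt r$. The first root corresponds to false alarms at rate $n^{x-1}$, and the second to misses of probability $n^{2x-1}$. In particular, the constant 8 in (2) cannot be lowered.

The next result gives the price of exploring less than this.

**Theorem 4.** *Let $M=3$, $I/\log T\to r<4$ and $0\le y<1$. If an algorithm has regret at most $T^{y+o(1)}$ in each stationary environment of the class, then its worst-case regret is at least $T^{\phi_r(1-y)-o(1)}$, where*

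$$\phi_r(u)=\max\{0,\ u-(\sqrt r-\sqrt u)_+^2\}.$$

The table evaluates the two formulas.

| $r$ | $\le1/2$ | 1 | 2 | 3 | $\to4$ |
|---|---|---|---|---|---|
| Optimal exponent $x(r)$ | 0.5 | 0.464 | 0.325 | 0.165 | 0 |
| Lower bound for $y=0$ | 1 | 1 | 0.828 | 0.464 | 0 |

The last row applies to LBCD-AW with the tuning of [1]. In a stationary environment, that algorithm raises an alarm with probability $\mathcal O(1/T)$. Otherwise it runs LinUCB, whose gap-dependent regret is polylogarithmic [15]. Hence the square-root guarantee of [1, Theorem 3] needs a spacing condition.

Theorem 4 also shows that some knowledge of the spacing is necessary. Let $1/2\le r'<r\le4$. An algorithm that is optimal at $r$ has exponent at least $\phi_{r'}(1-x(r))>x(r')$ at $r'$.

## 6. CONCLUSIONS

The benefit of global changes is governed by the information $\ell\Delta^2/(2\sigma^2)$ in the shortest segment. We determined the minimax regret at every value of this quantity and attained it without knowledge of the number of changes. The results concern environments fixed in advance. We do not claim that the logarithmic factors or the dependence on the gap are optimal.

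## APPENDIX A. PROOF OF THEOREM 1

We use the standard bounds on the Gaussian tail $\bar\Phi$:

$$\frac{e^{-y^2/2}}{3(1+y)}\le\bar\Phi(y)\le\frac12e^{-y^2/2}\qquad(y\ge0). \tag{3}$$

### A.1. Hard instances

A *decoy family* of size $m$ and gap $g_0$ consists of a parameter $\theta^0$, parameters $\theta_i',\theta_i''$ for $m$ indices $i$, and disjoint sets $\mathcal S_i\subset\mathcal A$, with the following properties.

- All these parameters have means in $[-1,1]$ and gap at least $g_0$.
- The best arm of $\theta^0$ lies in no $\mathcal S_i$. The best arms of $\theta_i'$ and $\theta_i''$ lie in $\mathcal S_i$.
- The changes $\theta^0\leftrightarrow\theta_i'$ and $\theta_i'\leftrightarrow\theta_i''$ move every arm by at least $\Delta$.
- For $a\notin\mathcal S_i$, we have $\langle a,\theta_i'-\theta^0\rangle=\Delta$ and $\langle a,\theta_i''-\theta^0\rangle=0$.

For part (i), take

$$\theta^0=e_1/4,\qquad\theta_i''=\theta^0+e_i/2,\qquad\theta_i'=\theta_i''+\Delta\mathbf 1,\qquad\mathcal S_i=\{e_i\}\qquad(2\le i\le d).$$

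Here $m=d-1$ and $g_0=1/4$.

For part (ii), let $a$ be an arm of largest Euclidean norm. It is the unique best arm for the parameter $a$. Choose $v\perp a$ that is not orthogonal to any other arm, nor to any difference of arms that is not parallel to $a$. These conditions exclude only finitely many proper subspaces of $a^\perp$. Choose the sign of $v$ so that some arm has positive inner product with it.

The affine functions $\lambda\mapsto\langle a',a+\lambda v\rangle$ are distinct for distinct arms $a'$. So for a large fixed $\lambda$, each of $a+\lambda v$ and $a+2\lambda v$ has a unique best arm, which is not $a$. Put

$$\theta^0=\varepsilon a,\qquad\theta_1'=\varepsilon(a+\lambda v)+\frac{\Delta a}{\|a\|^2},\qquad\theta_1''=\varepsilon(a+2\lambda v),\qquad\mathcal S_1=\mathcal A\setminus\{a\}.$$

In each of the two changes, $a$ moves by exactly $\Delta$, and any other arm $a'$ moves by at least $\varepsilon\lambda|\langle a',v\rangle|-\Delta$. Fix $\varepsilon$ small. For all sufficiently small $\Delta$, this is a decoy family with $m=1$ and with $g_0>0$ depending only on $\mathcal A$.

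### A.2. One block

**Lemma 4.** *Fix a decoy family, an algorithm, a block of $L\ge3\ell$ consecutive rounds, and the parameters before the block. For each integer $1\le H\le L/6$, one of the following holds.*

*(a) Filling the block with $\theta^0$ causes regret at least $g_0mL/(48H)$ in the block.*

*(b) Some filling of the form $\theta^0,\theta_i',[\theta^0]$ or $\theta^0,\theta_i',\theta_i'',[\theta_i',\theta^0]$ causes regret at least $c\,g_0D(H)/\log^2T$ in the block, before the bracketed pieces begin. Each piece has at least $\ell$ rounds, except the final $\theta^0$, which may be empty.*

*Proof.* Let $P_0$ be the law under the constant filling. After removing the first and last $\ell$ rounds, the block contains at least $L/(12H)$ disjoint periods of $2H$ rounds. If, for every period and every $i$, an arm of $\mathcal S_i$ is played in that period with $P_0$-probability at least $1/4$, then (a) holds.

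Otherwise, fix a period and an index $i$ for which $P_0(E)>3/4$, where $E$ is the event that no arm of $\mathcal S_i$ is played in the period. Put $w=\min\{H,\kappa\}$. Since $D(H)\le w+Hp(H)$, it suffices to treat these two terms separately.

*The term $w$.* Use $\theta_i'$ for $\max\{w,\ell\}$ rounds from the start of the period. Let $E'\supseteq E$ be the event that the first $w$ actions of the period avoid $\mathcal S_i$. The history up to the last of these actions contains $w-1$ rewards from the period.

On $E'$, the likelihood ratio of this history with respect to $P_0$ is $\exp(\zeta-(w-1)\Delta^2/(2\sigma^2))$, where $\zeta$ is a centered Gaussian under $P_0$ (zero if $w=1$). This is at least $e^{-1/2}$ when $\zeta\ge0$. So $E'$ has probability at least $e^{-1/2}/4>1/7$ under the alternative, and the regret is at least $g_0w/7$.

*The term $Hp(H)$.* Write $s=\sqrt{2I}$ and $z_0=\sqrt{2\log_+(H/\ell)}$.

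Suppose first that $s\ge2z_0$. Using $H\le\ell e^{z_0^2/2}$ and $\ell\le\kappa s^2$, we get

$$Hp(H)\le\kappa s^2e^{-s(s-2z_0)/2}\le32\kappa\log T.$$

For the last step, use $s^2\le16z_0^2$ if $s\le4z_0$, and $s^2e^{-s^2/4}\le2$ otherwise. Since also $Hp(H)\le H$, we have $Hp(H)\le32w\log T$, and the first construction suffices.

Now suppose that $s<2z_0$. Put $z=\min\{s,z_0\}$, so that $s\le2z$ and $p(H)=e^{-(s-z)^2/2}$. The first half of the period contains $J=\lfloor e^{z^2/2}\rfloor$ disjoint slots of $\ell$ rounds. Let $P_j$ use $\theta_i'$ on slot $j$ and $\theta_i''$ for the rest of the period. It then uses $\theta_i'$ for $\ell$ rounds and returns to $\theta^0$.

On $E$, the likelihood ratio of the history through the end of the period is $e^{sZ_j-s^2/2}$, where

$$Z_j=\frac1{\sigma\sqrt\ell}\sum_{t\in\text{slot }j}\big(X_t-\langle A_t,\theta^0\rangle\big).$$

Under $P_0$, the $Z_j$ are independent standard Gaussians. Define $y\ge0$ by $\bar\Phi(y)=1/(2J)$. Then $P_0(\max_jZ_j\ge y)\ge1-e^{-1/2}>3/8$, so this event intersects $E$ with probability at least $1/8$. Therefore

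$$\max_jP_j(E)\ge\frac1J\,\mathbb E_0\Big[\mathbf 1_E\sum_je^{sZ_j-s^2/2}\Big]\ge\frac{e^{sy-s^2/2}}{8J}\ge\frac{p(H)}8\,e^{-s(z-y)}.$$

From (3) and $J\le e^{z^2/2}\le2J$, we obtain $y\le z$ and $e^{(z^2-y^2)/2}\le3(1+z)$. Moreover, $s(z-y)\le2(z^2-y^2)$. Hence $e^{s(z-y)}\le81(1+z)^4\le C\log^2T$.

Under every $P_j$, the second half of the period costs at least $g_0H$ on $E$. This proves (b). ∎

### A.3. Combining blocks

Take $B=\lfloor(M+1)/4\rfloor\in[M/6,M/3]$ blocks of length $L=\lfloor T/B\rfloor\ge\lfloor3T/M\rfloor$. Fill them in order using Lemma 4. Later choices do not affect the regret of earlier blocks.

In the last block, omit the bracketed pieces and keep the current parameter until $T$. The resulting environment has at most $4B-2\le M-1$ changes. Every $\theta^0$ segment contains the first $\ell$ rounds of some block, so the spacing condition holds. Thus, for every integer $1\le H\le T/(2M)$,

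$$R^\star\ge c\,g_0\min\{mT/H,\ MD(H)\}/\log^2T. \tag{4}$$

If $\lceil H_M\rceil\le T/(2M)$, take $H=\lceil H_M\rceil\le2H_M$. Then $MD(H)\ge dT/H_M\ge\Psi/2$, and (4) proves both parts.

Otherwise $H_M>T/(4M)$, so $\Psi\le5dM$. Part (ii) follows from (4) with $H=1$. For part (i), start each block with $\ell$ rounds of $\theta^0$. Under the continuation $\theta^0+\Delta\mathbf 1$, some arm $e_i$, with $1\le i\le d$, remains unplayed for the next $\lfloor d/2\rfloor$ rounds with probability at least $1/2$. Fill the rest of the block with $\theta^0+\Delta\mathbf 1+e_i/2$, and extend the last block to $T$. The two laws agree until $e_i$ is played, so each block costs at least $\lfloor d/2\rfloor/8$. The total is at least $c\,dM$. ∎

## APPENDIX B. PROOF OF THEOREM 2

By (1) and the monotonicity of $D$, the sequence $H_k$ is decreasing and $H_{2M}\ge H_M/2$.

Let $\mathcal F_t$ be the history before round $t$, and let $Q_t$ be the patience at the start of that round. Let $\xi_t$ be the statistic $\Gamma_t$ with each reward replaced by its noise term. Then $\xi_t\sim\mathcal N(0,\sigma_W^2)$.

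### B.1. Proof of Lemma 1

Replacing $f_i$ by an arm $a$ multiplies $\det V$ by

$$(1+a^\top V^{-1}a)(1-f_i^\top V^{-1}f_i)+(a^\top V^{-1}f_i)^2\le1.$$

Summing over $i$ and using $\sum_if_i^\top V^{-1}f_i=d$ gives $a^\top V^{-1}a\le1$.

Fix an arm $a$, a starting round and a number $j$ of consecutive sweeps. The noise term that these sweeps would contribute to $\langle a,\hat\theta^{(j)}\rangle$ is a fixed linear combination of the $\eta_t$, with variance at most $\sigma^2/j$. Let $G$ be the event that each such term is at most $\epsilon_j$ in absolute value. A union bound gives $\Pr(G^c)\le2KT^2e^{-\Lambda}\le(KT)^{-30}$.

On $G$, sweeps within one segment estimate every mean to accuracy $\epsilon_j$, which proves (b). Any $N$ consecutive rounds of a call contain $j>32\sigma^2\Lambda/g^2$ complete sweeps. If these lie in one segment, the best arm's estimated lead is at least $g-2\epsilon_j>2\epsilon_j$, which proves (a).

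By (b), two consecutive calls can return different arms only if the interval spanning both contains a changepoint. Each changepoint lies in at most two such intervals. Hence $k\le1+2(M-1)$, which proves (c).

At most $S+M$ pairs of a call and a segment overlap, and each overlap has at most $N$ rounds. Every round costs at most 2, so the regret bound follows. ∎

### B.2. Proof of Lemma 2

The test windows of different alarms lie in different stages and are disjoint. So at most $M-1$ of them contain a changepoint.

On $G$, any other alarm at time $t$ requires $|\xi_t|>b_{2M}$. By (3), this has probability at most $W/H_{2M}$. There are at most $T/h\le\Lambda T/W$ test times. The total number $F$ of alarms therefore satisfies

$$\mathbb E[F\mathbf 1_G]\le M-1+\Lambda T/H_{2M}.$$

The alarms divide the stages into at most $F+1$ groups. Within a group, the patience takes the values $1,2,4,\dots$ until it reaches the cap $H_k\le dT$. It then stays at the cap, since the cap never increases. On $G$, a timeout at the cap requires $U_t\le1/H_{2M}$. Hence, on $G$,

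$$S\le(\log_2(dT)+2)(F+1)+\#\{t:U_t\le1/H_{2M}\}.$$

Take expectations, using $\log_2(dT)+2\le\Lambda$ and $H_{2M}\ge H_M/2$. ∎

### B.3. Proof of Lemma 3

**Step 1: the probability of a miss.** Let a segment begin at round $\nu$, and suppose the previous segment has at least $(\Lambda+1)W$ rounds. Let $t^*$ be the multiple of $h$ in $[\nu+W-h,\nu+W-1]$.

The reference window of $\Gamma_{t^*}$ lies in the old segment. Since $W\le\ell$, the recent window meets no later segment than the new one, and at least $W-h+1\ge W(1-1/\Lambda)$ of its rounds are in the new one. If one arm is held throughout both windows, then $\Gamma_{t^*}=\mu+\xi_{t^*}$, where $\mu$ is determined by that arm and $|\mu|\ge\Delta(1-1/\Lambda)$.

Put $s'=(1-2/\Lambda)\Delta\sqrt W/\sigma$, so that $|\mu|/\sigma_W\ge s'$, and put $z_k=b_k/\sigma_W$. For each fixed arm and each $k$,

$$\Pr(|\mu+\xi_{t^*}|\le b_k)\le q_k:=e^{-(s'-z_k)_+^2/2}. \tag{5}$$

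We claim that

$$H_kq_k\le e^2D(H_k). \tag{6}$$

If $s^2:=2I\le\Lambda$, then $W=\ell$ and $s-s'=2s/\Lambda$. The function $x\mapsto(x-z_k)_+^2/2$ is $s$-Lipschitz on $[0,s]$, so $q_k\le e^2p(H_k)$. Since $Hp(H)\le D(H)$, this gives (6). If $s^2>\Lambda$, then $s'\ge\frac34\sqrt\Lambda$ and $z_k\le\frac14\sqrt\Lambda$. In that case $H_kq_k\le KTe^{-\Lambda/8}\le1$, which again gives (6).

**Step 2: decomposition by segments.** We will prove

$$\mathbb E[Y\mathbf 1_G]\le6Mn_0+6\sum_{k\le2M}H_k\bar q_k+1 \tag{7}$$

for each of the following two choices:

$$\text{(I)}\quad n_0=4N+(\Lambda+1)W,\ \ \bar q_k=q_k;\qquad\qquad\text{(II)}\quad n_0=4N,\ \ \bar q_k=1.$$

Charge the first $n_0$ rounds of every segment outright, at total cost at most $Mn_0$. Call a segment *long* if it has more than $n_0$ rounds.

For a long segment $\mathcal I'$, let $\tau'$ be its $(n_0+1)$-th round. Let $Z$ count the holding rounds in $\mathcal I'$, from $\tau'$ onward, of the stage in progress at $\tau'$. On $G$, later stages hold the correct arm within $\mathcal I'$, so only these $Z$ rounds can contribute further to $Y$. The timeouts give

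$$\mathbb E[Z\mid\mathcal F_{\tau'}]\le\min\{Q_{\tau'},|\mathcal I'|\}. \tag{8}$$

Let $\mathcal I$ be the preceding long segment, and let $\nu$ be the first round after it. Put $\tau_0=\nu-n_0$ and $\tau=\tau_0+N$; both rounds lie in $\mathcal I$. Let $E$ be the event that no stage ends in $[\tau_0,\tau')$. If $\mathcal I'$ is the first long segment, put $\tau_0=1$ and $E=\emptyset$ instead.

**Step 3: a stage ended recently.** On $E^c$, the patience was either set to 1 or doubled during $[\tau_0,\tau')$, and after the last such update it could only decrease. Thus

$$Q_{\tau'}\mathbf 1_{E^c}\le1+\sum_{t=\tau_0}^{\tau'-1}2Q_t\mathbf 1\{U_t\le1/Q_t\}.$$

Each summand has expectation 2. By (8), $\mathbb E[Z\mathbf 1_{E^c}]\le1+2(\tau'-\tau_0)$. The length $\tau'-\tau_0$ is at most $2n_0$ plus the total length of the short segments immediately before $\mathcal I'$. Summed over all long segments, these terms contribute at most $5Mn_0$.

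**Step 4: no stage ended recently.** On $E\cap G$, round $\tau$ is a holding round by Lemma 1(a). Let $E_1\in\mathcal F_\tau$ be the event that $\tau$ is a holding round whose arm is suboptimal in $\mathcal I'$. On $(E\cap G)\setminus E_1$, the $Z$ rounds incur no regret.

Let $k$ be the counter at round $\tau$. Under choice (I), both windows of the test at $t^*$ lie in $[\tau,\tau')$, so $\xi_{t^*}$ is independent of $\mathcal F_\tau$. On $E\cap E_1$, this test is performed and raises no alarm. Hence (5) gives $\Pr(E\mid\mathcal F_\tau)\le\bar q_k$ on $E_1$. Under choice (II), this inequality is trivial. Since $Q_{\tau'}\le H_k$ on $E\cap E_1$, (8) yields

$$\mathbb E[Z\mathbf 1_{E\cap E_1}\mid\mathcal F_\tau]\le\mathbf 1_{E_1}\,\bar q_k\min\{H_k,|\mathcal I'|\}. \tag{9}$$

We charge this cost to an increase of the counter. Let $E_2$ be the event that $U_t\le1/H_k$ for some round $t\in\mathcal I'$ outside its first and last $N$ rounds. There are at least $|\mathcal I'|/2$ such rounds. So on $E_1$,

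$$\Pr(E_2\mid\mathcal F_\tau)\ge1-e^{-|\mathcal I'|/(2H_k)}\ge\tfrac13\min\{1,|\mathcal I'|/H_k\}.$$

Together with (9), this gives

$$\mathbb E[Z\mathbf 1_{E\cap E_1}]\le3\,\mathbb E[H_k\bar q_k\mathbf 1_{E_1\cap E_2}]. \tag{10}$$

On $G\cap E_1\cap E_2$, take a round $t$ witnessing $E_2$. If it is a holding round, then $Q_t\le H_k$, so the stage ends and a new call begins. If it is an identification round, its call began inside $\mathcal I'$ by Lemma 1(a). In both cases, Lemma 1 shows that a call contained in $\mathcal I'$ returns the best arm of $\mathcal I'$. That arm differs from the one held at $\tau$. Therefore the counter moves from $k$ to $k+1$ during $[\tau,\max\mathcal I']$.

The counter leaves each value only once, and each round lies in at most two of the intervals $[\tau,\max\mathcal I']$. Summed over long segments, the right side of (10) is therefore at most

$$6\sum_{k\le2M}H_k\bar q_k+3dT^2\Pr(G^c).$$

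The last term is at most 1, which proves (7).

**Step 5: summation.** Suppose that $\kappa\le H_M$, and use choice (I). Then $M\kappa\le MD(H_M)=dT/H_M$ and $W\le\Lambda\kappa$. Hence $Mn_0\le4MN+2\Lambda^2dT/H_M$. By (6) and (1), for $k\le2M$,

$$H_k\bar q_k\le\frac{e^2dT}{kH_k}\le\frac{2e^2dT}{kH_M}.$$

Suppose instead that $\kappa>H_M$, and use choice (II). For $k\le2M$, we have $D(H_k)\ge D(H_{2M})=H_{2M}\ge H_M/2$. Hence

$$H_k\bar q_k=\frac{dT}{kD(H_k)}\le\frac{2dT}{kH_M}.$$

In both cases, the lemma follows from (7) and $\sum_{k\le2M}1/k\le\Lambda$. ∎

### B.4. Completing the proof

Substitute Lemmas 2 and 3 into Lemma 1. Since $N\le64d\Lambda(1+\sigma^2/g^2)$, every resulting term is at most $C(1+\sigma^2/g^2)\Lambda^3(dM+dT/H_M)$. ∎

## APPENDIX C. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* Here $\ell=\mathcal O(\log n)$ and $\kappa=\mathcal O(1)$. For each fixed $u>0$, the definition of $D$ gives

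$$D(n^{u+o(1)})=n^{\phi_r(u)+o(1)}. \tag{11}$$

The function $u+\phi_r(u)$ is continuous and strictly increasing. By (1), $H_M=n^{u+o(1)}$, where $u$ is the solution of $u+\phi_r(u)=1$.

We have $\phi_r(u)=u$ for $u\ge r$, and $\phi_r(u)=(2\sqrt{ru}-r)_+$ for $u\le r$. The solution is therefore

$$u=\begin{cases}1/2,&r\le1/2,\\ (\sqrt{1+2r}-\sqrt r)^2,&1/2\le r\le4,\\ 1,&r\ge4.\end{cases}$$

Thus $\Psi=Mn^{1-u+o(1)}$, and $1-u=x(r)$. Theorems 1 and 2 complete the proof. ∎

*Proof of Theorem 4.* Fix $0<\varepsilon<1-y$. Apply Lemma 4 to the single block $[1,T]$ with $H=\lfloor T^{1-y-\varepsilon}\rfloor$. For large $T$, the bound on the stationary regret excludes alternative (a).

Alternative (b), with the bracketed pieces omitted and the last remaining piece extended to $T$, gives an environment with at most three segments. By (11), its regret is at least $T^{\phi_r(1-y-\varepsilon)-o(1)}$. Let $\varepsilon\to0$. ∎
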